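# Universal Inverse Optimal Positive Control with the Running Cost Prescribed up to a Scalar Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** For control-affine systems with positive states and inputs, Krstic's direct inverse optimal design handles one input, needs a strengthened control Lyapunov function (CLF) condition, and produces the state cost as an output. We show that the ordinary CLF condition suffices, for any number of inputs, and that the whole running cost can be chosen in advance up to a finite positive state-dependent weight. The cost must be positive definite, continuously differentiable and strictly convex in the input, and must satisfy a condition on its tangent planes. That condition holds for all of Krstic's contractor penalties and is necessary for a design that works with every CLF. For one input and a square-root penalty the feedback has a Sontag-like closed form. For smooth data and nondegenerate costs, a smooth global stabilizer with Hurwitz linearization can be redesigned into a smooth inverse optimal one that is exactly optimal for the unweighted cost near the equilibrium. A planar example shows that the weight cannot in general be removed from the state cost if the value function is to be a $C^1$ CLF.

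## 1 Introduction

We study inverse optimal stabilization of

$$\dot\xi=f(\xi)+g(\xi)\,\omega,\qquad \xi\in\mathcal X:=(0,\infty)^n,\quad \omega\in\mathcal U,\tag{1}$$

where $f,g$ are continuous, $f(\mathbf 1)+g(\mathbf 1)\mathbf 1=0$, and $\mathbf 1$ denotes a vector of ones. The case of main interest is $\mathcal U=(0,\infty)^m$, but $\mathcal U\subseteq\mathbb R^m$ may be any open convex set containing $\mathbf 1$.

A *candidate* is a proper $C^1$ function $V$ on $\mathcal X$ that is positive definite at $\mathbf 1$. We write

$$\dot V(\xi,v)=F(\xi)+G(\xi)v,\qquad F=L_fV,\quad G=L_gV.$$

A candidate is a *CLF* if for each $\xi\ne\mathbf 1$ some $v\in\mathcal U$ gives $\dot V(\xi,v)<0$. It has the *small control property* if these $v$ can be chosen to tend to $\mathbf 1$ as $\xi\to\mathbf 1$. For $\mathcal U=(0,\infty)^m$ the CLF condition reads

$$G(\xi)\ge0\ \text{componentwise}\ \Longrightarrow\ F(\xi)<0,\qquad \xi\ne\mathbf 1.\tag{2}$$

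***Inverse optimality with positive inputs.*** For $m=1$, Krstic [1] builds asymmetric control penalties $\Psi$ from "contractor" functions and makes $V$ the value function of

$$\int_0^\infty\big[q(\xi)+r(\xi)\Psi(\omega)\big]\,dt.\tag{3}$$

His inverse optimal universal formula and his direct design [1, Theorems 4 and 6] require, in place of (2), the stronger condition

$$G(\xi)\ge0\ \Longrightarrow\ F(\xi)+G(\xi)<0.\tag{4}$$

They set $r=+\infty$ wherever $G\ge0$, and they do not apply to the predator–prey CLF that motivates [1]. His redesign [1, Theorem 5] requires instead a nominal stabilizer aligned in sign with $-G$. Applying it to the stabilizer of [1, Theorem 3], a combination not made there, would give a single-input inverse optimal law under (2). In all these constructions the state cost $q$ is a by-product.

***Prescribed costs with sign-unconstrained inputs.*** For $u\in\mathbb R^m$, a variant of Sontag's formula [4] minimizes a given cost $q(x)+u^{\rm T}Ru$ multiplied by a state-dependent scalar. This goes back to Freeman and Primbs [5] and Sackmann and Krebs [6]; see Bongard and Lohmann [7]. We take the form of our cost from that work. Curtis and Beard [8] parametrize the inverse optimal laws of a CLF for quadratic penalties.

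Krstic and Bhan [3] treat two "half-direct" problems for one unconstrained input. In the first, a symmetric convex penalty is given and the state cost is induced. In the second, the penalty is quadratic and the state cost is given, subject to a pointwise compatibility condition with the CLF.

***Constrained inputs and local optimality.*** Stabilizing formulas for one-sided inputs appear in [9], and their regularity is studied in [10]. Inverse optimal laws under convex or norm constraints appear in [11, 12], with costs constructed along with the feedback. For unconstrained inputs, global inverse optimality has been combined with matching a given optimal control at the equilibrium, to first order [7, 14] and, by backstepping, to any finite order [13].

**Results and contributions.**

1. *Every CLF and every admissible cost.* For each running cost $\ell(\xi,\omega)$ that is admissible in the sense of Sections 3 and 4, each CLF is the value function of $\int r(\xi)\ell(\xi,\omega)\,dt$, with $r$ finite, positive and continuous off $\mathbf 1$ (Theorem 1). Relative to [1, Theorem 6], this drops (4), allows any number of inputs, and lets the designer choose the state cost up to the common weight $r$.

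2. *The exact class of penalties.* Among strictly convex $C^1$ penalties, admissibility is necessary for the design to work with every CLF (Proposition 2). It extends the boundary conditions on the contractors of [1] to several inputs (Lemma 2).

3. *Redesign without sign alignment.* For smooth data and nondegenerate admissible costs, any smooth global stabilizer with Hurwitz linearization yields a smooth inverse optimal law with $r\equiv1$ near the equilibrium. On a given compact set, its unweighted cost exceeds that of the original stabilizer by at most a given $\varepsilon$ (Theorem 2).

4. *The weight on the state cost is needed.* One cannot in general prescribe both $q$ and $\Psi$ in (3), even when the weight $r$ and the candidate $V$ are free (Theorem 3).

**Organization.** Section 2 treats the predator–prey benchmark by a closed formula. Section 3 introduces admissible penalties. Sections 4 and 5 give the general design and the redesign, and Section 6 shows their limits. The lemmas are proved in the appendices.

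Throughout, optimality is among *transfers*. A transfer from $\xi_0\neq\mathbf 1$ is a solution of (1) in $\mathcal X\setminus\{\mathbf 1\}$ on an interval $[0,T)$, $T\le\infty$, with locally integrable input, such that $\xi(t)\to\mathbf 1$ as $t\to T$. If $T<\infty$, the state then rests at $\mathbf 1$ at no cost.

## 2 Predator–Prey Benchmark and a Closed-Form Universal Formula

Let $\Omega(s)=s-1-\ln s$. For the benchmark

$$\dot X=(1-Y)X,\qquad \dot Y=(X-\omega)Y,$$

the function $V=\Omega(1/X)+\Omega(Y/X)$ of [2] has

$$F=\frac{Y(Y-X)-(X-1)^2}{X},\qquad G=\frac{X-Y}{X}.$$

The input $\omega=Y^2/X$ makes $\dot V$ negative definite, so $V$ is a CLF with the small control property. Condition (4) fails: at $(1,1/2)$ we have $G=1/2$ and $F+G=1/4$. The next formula needs only (2).

**Proposition 1 (Universal formula with a chosen state cost).** *Let $m=1$ and $\mathcal U=(0,\infty)$. Let $V$ be a CLF, and let $c$ be continuous and positive definite at $\mathbf 1$. For $\xi\neq\mathbf 1$ put*

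$$E=F+(1-c)G,\qquad z=\frac{\sqrt{E^2+4cG^2}-E}{2c},$$

$$\boxed{\ \omega^*=\Big(1-\frac Gz\Big)^2,\qquad r=z-G.\ }\tag{5}$$

*Then $z$, $r$ and $\omega^*$ are positive, and for all $\omega>0$,*

$$\dot V(\xi,\omega)+r\big[c+(\sqrt\omega-1)^2\big]=z\big(\sqrt\omega-\sqrt{\omega^*}\big)^2.\tag{6}$$

*Proof.* The number $z$ is the larger root of $cz^2+Ez-G^2$. It is positive if $G\neq0$, and $z=-F/c>0$ if $G=0$. Hence $r>0$ when $G\le0$. When $G>0$, the polynomial takes the value $FG<0$ at $G$, so again $z>G$. Thus $\sqrt{\omega^*}=r/z>0$.

On both sides of (6), the coefficient of $\omega$ is $z$ and that of $\sqrt\omega$ is $-2r$. The constant terms agree because $G^2/z=cz+E$ gives

$$r^2/z=z-2G+cz+E=F+(1+c)r.\qquad\square$$

Integrating (6) shows that every transfer costs at least $V(\xi_0)$, with equality under (5). For the benchmark one may take, for example, $c=\Omega(X)+\Omega(Y)$. Theorem 1 will show that the resulting harvesting law is globally stabilizing and continuous on the whole quadrant.

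## 3 Admissible Penalties: Tangent Planes and Contractors

Identity (6) says that the affine function $-\dot V(\xi,\cdot)/r$ is tangent to the running cost at $\omega^*$. We now determine the costs for which such a tangency can always be arranged.

For a strictly convex $h\in C^1(\mathcal U)$, denote the tangent plane at $\omega$ by

$$\tau_\omega(v)=h(\omega)+\nabla h(\omega)(v-\omega).$$

Then $\tau_\omega(v)<h(v)$ for $v\ne\omega$. We call $h$ **admissible** if

$$\tau_\omega(\mathbf 1)\to-\infty\quad\text{as $\omega$ leaves every compact subset of }\mathcal U.\tag{7}$$

This is properness of the Bregman distance of $h$ in its second argument; conditions of this kind are studied in [16].

Every $v\in\mathcal U$ can be written as $\lambda\mathbf 1+(1-\lambda)v'$ with $v'\in\mathcal U$ and $0<\lambda<1$. Then

$$\tau_\omega(v)\le\lambda\,\tau_\omega(\mathbf 1)+(1-\lambda)h(v'),\tag{8}$$

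so (7) implies the same limit at each fixed $v$. The pairs allowed by the CLF condition form the set

$$\mathcal S=\{(F,G):\ F+Gv<0\text{ for some }v\in\mathcal U\}.$$

**Lemma 1 (Tangency).** *Let $h\in C^1(\mathcal U)$ be positive and strictly convex. Consider the equations*

$$F+G\omega+r\,h(\omega)=0,\qquad G+r\,\nabla h(\omega)=0\tag{9}$$

*for $(r,\omega)\in(0,\infty)\times\mathcal U$. Equivalently, $F+Gv=-r\,\tau_\omega(v)$ for all $v$.*

**A1.** *If a solution exists, then $(F,G)\in\mathcal S$ and the solution is unique: $\omega$ is the only maximizer of $-(F+Gv)/h(v)$ on $\mathcal U$, and $r$ is the maximum.*

**A2.** *Suppose a solution exists. Let $(F_j,G_j)\to(F,G)$, and let positive strictly convex $C^1$ functions $h_j$ tend to $h$ locally uniformly. Then the perturbed equations are solvable for large $j$, and their solutions tend to $(r,\omega)$.*

**A3.** *A solution exists for every $(F,G)\in\mathcal S$ if and only if $h$ is admissible.*

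The passage between (9) and a ratio is the standard one of fractional programming [15]. The point of A3 is that the maximum is attained inside the open set $\mathcal U$, which keeps the control strictly positive.

**Lemma 2 (Admissibility in terms of contractors).** *Let $\Psi\in C^1(0,\infty)$ be strictly convex with minimum $\Psi(1)=0$. Put $\Theta(s)=s-\Psi(s)/\Psi'(s)$ for $s\neq1$, and $\Theta(1)=1$. Then $\Psi$ is admissible if and only if $\Theta(0^+)=0$ and $\Theta(\infty)=\infty$. In particular, every penalty constructed in [1, Lemma 1] is admissible.*

Thus $\Omega(s)$ and $(\sqrt s-1)^2$ are admissible. The quadratic penalty $(s-1)^2$ underlying [1, Theorem 4] has $\Theta(0^+)=1/2$ and is not.

A sum $\sum_i\Psi_i(\omega_i)$ of admissible penalties is admissible on $(0,\infty)^m$. Indeed, each summand's tangent has height at most $0$ at $1$, so a lower bound on the sum of these heights bounds each of them.

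## 4 General Inverse Optimal Stabilizers with Prescribed Cost

A running cost $\ell:\mathcal X\times\mathcal U\to[0,\infty)$ is **admissible** if:

- $\ell$ and $\nabla_\omega\ell$ are continuous;
- $\ell$ vanishes exactly at $(\mathbf 1,\mathbf 1)$;
- $\ell(\xi,\cdot)$ is admissible for every $\xi$.

The basic example, on $\mathcal U=(0,\infty)^m$, is

$$\ell(\xi,\omega)=c(\xi)+\sum_{i=1}^m\Psi_i(\omega_i),\tag{10}$$

with any continuous positive definite $c$ and any admissible $\Psi_i$ as in Lemma 2.

**Theorem 1 (Direct design under the ordinary CLF condition).** *Let $\ell$ be admissible and let $V$ be a candidate. Then $V$ is a CLF if and only if, for every $\xi\ne\mathbf 1$, there is $r(\xi)\in(0,\infty)$ such that the Hamilton–Jacobi–Bellman equation*

$$\min_{v\in\mathcal U}\big[\dot V(\xi,v)+r(\xi)\ell(\xi,v)\big]=0\tag{11}$$

*holds, with the minimum attained. In that case the weight and the minimizer are unique,*

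$$\boxed{\ r(\xi)=\max_{v\in\mathcal U}\frac{-\dot V(\xi,v)}{\ell(\xi,v)},\qquad \omega^*(\xi)=\operatorname*{arg\,max}_{v\in\mathcal U}\frac{-\dot V(\xi,v)}{\ell(\xi,v)},\ }\tag{12}$$

*and the following hold.*

*(a) The functions $r$ and $\omega^*$ are continuous on $\mathcal X\setminus\{\mathbf 1\}$. They are $C^\infty$, or real analytic, there if $f,g,V,\ell$ are and $\nabla^2_\omega\ell>0$.*

*(b) The feedback $\omega^*$, with $\omega^*(\mathbf 1)=\mathbf 1$, makes $\mathbf 1$ globally asymptotically stable on $\mathcal X$. It minimizes*

$$J=\int_0^T r(\xi)\,\ell(\xi,\omega)\,dt$$

*among all transfers from $\xi_0$, and $J^*=V(\xi_0)$. Every optimal transfer satisfies $\omega=\omega^*(\xi)$ almost everywhere.*

*(c) The feedback $\omega^*$ is continuous at $\mathbf 1$ if and only if $V$ has the small control property.*

*(d) For the cost (10), with contractors $\Theta_i$,*

$$\dot V(\xi,v)=-rc-r\sum_{i=1}^m\Psi_i'(\omega_i^*)\big(v_i-\Theta_i(\omega_i^*)\big).\tag{13}$$

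*Hence $\dot V\le-rc$ whenever each $v_i$ lies at or beyond $\Theta_i(\omega_i^*)$, as seen from $1$.*

*Proof.* Fix $\xi\ne\mathbf 1$ and put $h=\ell(\xi,\cdot)$, which is positive and admissible. By convexity, (11) holds with minimizer $\omega$ exactly when $(r,\omega)$ solves (9). The equivalence, the uniqueness and (12) therefore follow from A1 and A3.

Let $D_\xi(v,\omega)=h(v)-\tau_\omega(v)$. It is positive unless $v=\omega$, and (9) gives

$$\dot V(\xi,v)+r(\xi)\,\ell(\xi,v)=r(\xi)\,D_\xi\big(v,\omega^*(\xi)\big).\tag{14}$$

(a) Continuity follows from A2. At the solution, the Jacobian of (9) with respect to $(r,\omega)$ is

$$\begin{pmatrix}\ell&0\\ (\nabla_\omega\ell)^{\rm T}& r\,\nabla_\omega^2\ell\end{pmatrix}.$$

It is invertible when $\nabla^2_\omega\ell>0$, so the implicit function theorem gives the remaining claims.

(b) By (a), closed-loop solutions exist in $\mathcal X\setminus\{\mathbf 1\}$. Along them $\dot V=-r\,\ell(\xi,\omega^*)<0$. Suppose that $V$ had a positive limit along a maximal solution. The solution would stay in a compact subset of $\mathcal X\setminus\{\mathbf 1\}$, so it would exist for all time with $\dot V$ below a negative constant. This is impossible. Every maximal solution is therefore a transfer along which $V$ decreases, which gives global asymptotic stability.

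Along any transfer, integrate (14) over $[0,t]$ and let $t\to T$. Monotone convergence gives

$$J=V(\xi_0)+\int_0^T r(\xi)\,D_\xi\big(\omega,\omega^*(\xi)\big)\,dt.$$

The last integral is nonnegative, and it vanishes exactly when $\omega=\omega^*(\xi)$ almost everywhere.

(c) If $\omega^*$ is continuous at $\mathbf 1$, it supplies the small controls. Conversely, let $v=v(\xi)\to\mathbf 1$ as $\xi\to\mathbf 1$, with $\dot V(\xi,v)<0$. By (14),

$$D_\xi(v,\omega^*)<\ell(\xi,v)\to0.\tag{15}$$

The function $D_\xi(v,\cdot)$ is nondecreasing along rays from $v$. To see this, take a unit vector $e$ and put $\psi(t)=\ell(\xi,v+te)$. Then

$$D_\xi(v,v+te)=\psi(0)-\psi(t)+t\psi'(t),$$

and by convexity its increment from $s$ to $t>s\ge0$ is at least $s(\psi'(t)-\psi'(s))\ge0$.

For each small $\delta>0$, continuity gives, as $\xi\to\mathbf 1$,

$$\min_{|e|=1}D_\xi(v,v+\delta e)\ \to\ \min_{|e|=1}D_{\mathbf 1}(\mathbf 1,\mathbf 1+\delta e)>0.$$

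With (15), this forces $|\omega^*-v|<\delta$ for $\xi$ near $\mathbf 1$. Hence $\omega^*\to\mathbf 1$.

(d) Use $\dot V(\xi,v)=-r\,\tau_{\omega^*}(v)$ and the fact that the tangent of $\Psi_i$ at $s$ is $\Psi_i'(s)(v_i-\Theta_i(s))$. The last claim follows because $\Psi_i'(s)$ and $\Theta_i(s)-1$ both have the sign of $s-1$. $\square$

For the cost (10), $J$ has the form (3) with $q=rc$. Conversely, suppose that $V$ solves the Hamilton–Jacobi–Bellman equation of (3), with the minimum attained, at a state where $q$ and $r$ are finite and positive. By A1, the optimal input there is (12) for $c=q/r$. So the ratio $c$ parametrizes all finite-weight designs for $V$ and $\Psi$.

Part (d) recovers the stabilizing contracted feedback $\Theta(\omega^*)$ of [1, Theorem 6], with an independent margin in each input channel.

**Example 1 (Competing species).** Consider $n$ competitors, each of them harvested:

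$$\dot\xi_i=\xi_i\Big[\sum_jM_{ij}(1-\xi_j)+\beta_i(1-\omega_i)\Big],\qquad M_{ij}\ge0,\quad\beta_i>0.$$

The equilibrium may be unstable in open loop, as it is for $n=2$ and $M_{12}M_{21}>M_{11}M_{22}$.

For $V=\sum_i\Omega(\xi_i)$ we have $G_i=\beta_i(1-\xi_i)$. If all $G_i\ge0$ and $\xi\neq\mathbf 1$, then

$$F=-\sum_i(1-\xi_i)\Big[\beta_i+\sum_jM_{ij}(1-\xi_j)\Big]<0,$$

so $V$ is a CLF. Near $\mathbf 1$, the inputs $v_i=1+N(\xi_i-1)/\beta_i$ with $N>\|M\|$ give the small control property.

For the cost (10) with $\Psi_i=\Omega$, equations (9) become

$$\omega_i^*=\frac r{r+G_i},\qquad F+rc+r\sum_i\ln\Big(1+\frac{G_i}r\Big)=0.$$

By Theorem 1, the scalar equation has exactly one root $r>\max\{0,-G_1,\dots,-G_n\}$ for each $\xi\ne\mathbf 1$. The resulting feedback is positive, continuous, globally stabilizing and optimal for $J$. $\triangle$

## 5 Redesign of a Stabilizer, with Exact Optimality near the Equilibrium

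In Theorem 1 the CLF is fixed, and $r$ need not have a limit at $\mathbf 1$. By choosing the CLF we can remove the weight near the equilibrium and bound the unweighted cost

$$J_0=\int_0^T\ell(\xi,\omega)\,dt.$$

We write $J_0(k;\xi)$ for this cost under a feedback $k$ from the initial state $\xi$.

**Theorem 2 (Smooth redesign without sign alignment).** *Assume that:*

- *$f,g,\ell$ are $C^\infty$ and $\ell$ is admissible;*
- *$\nabla^2_\omega\ell>0$ everywhere, and the full Hessian of $\ell$ at $(\mathbf 1,\mathbf 1)$ is positive definite;*
- *a $C^\infty$ feedback $k:\mathcal X\to\mathcal U$ with $k(\mathbf 1)=\mathbf 1$ makes $\mathbf 1$ globally asymptotically stable, with a Hurwitz linearization.*

*Then for every compact $\mathcal C\subset\mathcal X$ and every $\varepsilon>0$ there is a $C^\infty$ CLF whose weight and feedback (12) have these properties.*

*(a) Both extend to $C^\infty$ functions on $\mathcal X$. Moreover $r\ge1$ everywhere and $r\equiv1$ near $\mathbf 1$.*

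*(b) From every initial state near $\mathbf 1$, the feedback $\omega^*$ minimizes $J_0$ among all transfers.*

*(c) $J_0(\omega^*;\xi)\le J_0(k;\xi)+\varepsilon$ for all $\xi\in\mathcal C$.*

*Proof.* We join $k$ to the locally optimal feedback and apply Theorem 1 to the resulting cost-to-go, in the spirit of policy improvement [20]. Put $x=\xi-\mathbf 1$, and let $(A,B)$ be the linearization of (1) at $(\mathbf 1,\mathbf 1)$.

*Step 1: the local solution.* We use the theorem of Lukes [17]. If $(A,B)$ is stabilizable and the cost has a positive definite Hessian at the equilibrium, then near $\mathbf 1$ there are a positive definite function $V_0$ and a feedback $k_0$ such that

$$\dot V_0(\xi,k_0)+\ell(\xi,k_0)=0,\qquad L_gV_0+\nabla_\omega\ell(\xi,k_0)=0.\tag{16}$$

Here $k_0(\mathbf 1)=\mathbf 1$, and the closed-loop linearization is Hurwitz. Both functions are $C^\infty$ for $C^\infty$ data, since the graph of $\nabla V_0$ is the local stable manifold of a hyperbolic equilibrium of the Hamiltonian system. Our pair $(A,B)$ is stabilizable by the assumption on $k$.

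*Step 2: joining $k_0$ to $k$.* Put $k_1=k$ and write $k_i=\mathbf 1+K_ix+R_i(x)$ with $R_i=O(|x|^2)$, for $i=0,1$. Let $Y_i>0$ solve

$$(A+BK_i)Y_i+Y_i(A+BK_i)^{\rm T}=-I.$$

Following the convex parametrization of stabilizing gains [18], define for $s\in[0,1]$

$$P_s=\big((1-s)Y_0+sY_1\big)^{-1},\qquad K_s=\big((1-s)K_0Y_0+sK_1Y_1\big)P_s,$$

$$k_s=\mathbf 1+K_sx+(1-s)R_0+sR_1.$$

Averaging the two Lyapunov equations gives

$$P_s(A+BK_s)+(A+BK_s)^{\rm T}P_s=-P_s^2.$$

Choose a smooth $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[0,\infty)$, with $|\sigma'|\le1$. For small $\eta,\rho>0$ put $s(x)=\sigma(\eta\ln(|x|/\rho))$ and $s(0)=0$. Then $s$ is smooth and $|x|\,|\nabla s|\le\eta$. Define $\hat k=k_{s(x)}$ for $|x|\le\rho$ and $\hat k=k$ elsewhere. This feedback is smooth and equals $k_0$ near $\mathbf 1$.

Under $\hat k$, the function $W=x^{\rm T}P_{s(x)}x$ satisfies

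$$\dot W=-|P_{s(x)}x|^2+O(|x|^3)+O(\eta|x|^2),$$

with constants independent of $\eta$ and $\rho$. Fix $\eta,\delta,\gamma>0$ so that, for every $\rho<\delta$, we have $\hat k\in\mathcal U$ and $\dot W\le-\gamma|x|^2$ on $|x|\le\delta$.

The function $W$ is comparable to $|x|^2$, uniformly in $\rho$. For small $\rho$, solutions starting in $|x|\le\rho$ therefore stay in $|x|<\delta$ and converge exponentially. Since $\ell(\xi,\hat k)=O(|x|^2)$ uniformly, their cost is $O(\rho^2)$. Every other solution follows $k$ until it reaches $|x|=\rho$. Hence $\hat k$ is globally asymptotically stabilizing, and for small enough $\rho$,

$$\hat V(\xi):=J_0(\hat k;\xi)\le J_0(k;\xi)+\varepsilon\qquad\text{on }\mathcal X.\tag{17}$$

*Step 3: the CLF.* By (16), $\hat V=V_0$ near $\mathbf 1$. Locally in $\xi$, for a fixed large $t_1$, the function $\hat V$ is the cost accumulated up to $t_1$ plus $V_0(\xi(t_1))$. So $\hat V$ is smooth. It is also positive definite, and its derivative under $\hat k$ is $-\ell(\xi,\hat k)$.

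The converse Lyapunov theorem [19], applied in logarithmic coordinates, gives a smooth candidate $V_1$ that decreases under $\hat k$. Let $\chi$ be smooth, nondecreasing and unbounded, with $\chi=0$ on $[0,1+\max_{\mathcal C}V_1]$. Then $V=\hat V+\chi(V_1)$ is a smooth candidate, and

$$\dot V(\xi,\hat k)\le-\ell(\xi,\hat k).$$

So $V$ is a CLF, and (12) gives $r\ge1$. Near $\mathbf 1$ we have $V=V_0$, so (16) and A1 give $(r,\omega^*)=(1,k_0)$. With Theorem 1(a), this proves (a).

Since $r\ge1$, Theorem 1(b) gives $J_0(\omega^*;\xi)\le V(\xi)$. On $\mathcal C$ we have $V=\hat V$, so (17) proves (c).

For (b), take $\xi_0\ne\mathbf 1$ so close to $\mathbf 1$ that $r=1$ on $\{V\le V(\xi_0)\}$. Any transfer from $\xi_0$ has a last time at which $V=V(\xi_0)$. From then on $r=1$, so by Theorem 1(b) its remaining unweighted cost is at least $V(\xi_0)$. The cost of $\omega^*$ is at most $V(\xi_0)$. $\square$

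Unlike Theorem 1, this is an existence result: the CLF is built from a local solution of the Hamilton–Jacobi–Bellman equation and from a cost-to-go.

## 6 Limits on What Can Be Prescribed

Theorem 1 already shows that the CLF condition is necessary. The same is true of the condition on the penalty.

**Proposition 2 (Admissibility is necessary).** *Let $\Psi\in C^1(\mathcal U)$ be strictly convex with minimum $\Psi(\mathbf 1)=0$, and suppose that $\Psi$ is not admissible. Let $c$ be continuous on $(0,\infty)$ and positive definite at $1$. Then there is a real analytic system (1) with $n=1$, and a CLF for it, such that at some state (11) with $\ell=c+\Psi$ holds for no $r\in(0,\infty)$.*

*Proof.* By A3 applied to $h=c(\mathrm e)+\Psi$, there is a pair $(F_0,G_0)\in\mathcal S$ for which (9) has no solution. With $x=\ln\xi$, take $\dot x=x(F_0+G_0\omega)$ and $V=x^2/2$. Then $\dot V=x^2(F_0+G_0\omega)$, so $V$ is a CLF. At $\xi=\mathrm e$ its Lie derivatives are $(F_0,G_0)$. $\square$

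One might hope to combine the two half-direct problems of [3] differently, by prescribing both $q$ and $\Psi$ in (3) and leaving the control weight and the CLF free. The next system shows that this can fail.

Use the coordinates $x=\ln\xi_1$, $y=\ln\xi_2$. Choose smooth nonnegative functions $\alpha,\beta$ on the plane such that:

- $\alpha\le1$, $\alpha(x,0)=1$, and $\alpha$ vanishes exactly on $[1,2]\times\{-1,1\}$;
- $\beta$ vanishes exactly on $\mathcal R:=\{x\le1\}\cup\{|y|\le1\}$.

Put $p=\alpha\,[(2-x)^2+\beta]$ and consider

$$\dot x=-x\,p(x,y),\qquad \dot y=\omega-1,\qquad\omega>0.\tag{18}$$

On $\mathcal R$ we have $p(x,y)\le p(x,0)=(2-x)^2$. The zero set of $p$ is the connected set

$$Z=\big([1,2]\times\{-1,1\}\big)\cup\big(\{2\}\times[-1,1]\big).$$

**Theorem 3 (The state cost cannot be prescribed without a weight).** *System (18) has a smooth positive global stabilizer with Hurwitz linearization. However, for $q=x^2+y^2$ and any $\Psi\ge0$ with $\Psi(1)=0$, no candidate $V$ and weight $r$ with values in $[0,\infty]$ satisfy*

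$$\inf_{\omega>0}\big[\dot V(\xi,\omega)+q(\xi)+r(\xi)\Psi(\omega)\big]=0\qquad\text{for all }\xi\ne\mathbf 1,\tag{19}$$

*where $\infty\cdot0=0$.*

*Proof.* Take $\omega=\mathrm e^{2x-y}$. Then $x$ keeps its sign and $|x|$ is nonincreasing, so $x$ has a limit $x_\infty$. Also $\dot\xi_2=\mathrm e^{2x}-\xi_2$, so $y\to2x_\infty$. The limit point is an equilibrium. The line $y=2x$ misses $Z$, so $x_\infty=0$. The linearization is $\dot x=-4x$, $\dot y=2x-y$, which is Hurwitz.

Now suppose that (19) holds. Taking $\omega=1$ gives

$$x\,p\,V_x\le x^2+y^2.$$

Equality holds wherever $V_y=0$, because there the infimum is attained at $\omega=1$. With $\varphi(x)=x/(2-x)^2$, we obtain three facts:

(i) $V_x(x,0)\le\varphi(x)$ for $0<x<2$.

(ii) $V_x(x,y)\ge\varphi(x)$ if $(x,y)\in\mathcal R$, $0<x<2$ and $V_y(x,y)=0$.

(iii) $V_y\neq0$ on $Z$.

Let $\underline V(x)=\min_yV(x,y)$ for $0\le x\le1$. Since $V$ is proper and $C^1$, this function is Lipschitz. Where it is differentiable, its derivative equals $V_x$ at any minimizer. By (ii) and (i),

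$$\underline V'(x)\ge\varphi(x)\ge V_x(x,0)\quad\text{for almost every }x\in(0,1).$$

As $\underline V(0)=V(0,0)=0$, it follows that $y=0$ minimizes $V(1,\cdot)$.

By (iii), $V_y$ has one sign on $Z$. Assume it is negative; otherwise use $[-1,0]$ in place of $[0,1]$ below. Define the Lipschitz function

$$\Delta(x)=\max_{0\le y\le1}V(x,y)-V(x,0),\qquad1\le x\le2.$$

Since $V_y(x,1)<0$, the maximum is never attained at $y=1$. In particular,

$$\Delta(1)>V(1,1)-V(1,0)\ge0.$$

Wherever $\Delta>0$, the maximum is not attained at $y=0$ either, so $V_y=0$ at each maximizer. By (ii) and (i), $\Delta'\ge0$ almost everywhere on $\{\Delta>0\}$. Hence $\Delta(2)\ge\Delta(1)>0$.

But $V_y<0$ on $\{2\}\times[0,1]\subset Z$, so $\Delta(2)=0$. This is a contradiction. $\square$

Theorem 2 does apply to (18) with $\ell=x^2+y^2+\Omega(\omega)$. A smooth inverse optimal design therefore exists once the weight multiplies both terms of the cost. Theorem 3 concerns $C^1$ value functions and does not exclude nonsmooth ones.

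## 7 Conclusions

Positivity of the input does not require a stronger CLF for inverse optimality. It requires a suitable penalty, and condition (7) identifies the strictly convex $C^1$ penalties that work for every CLF. With such a penalty, the whole running cost can be prescribed up to one scalar weight, for any number of inputs. Under the assumptions of Theorem 2, the weight can be made equal to one near the equilibrium. By Theorem 3, it cannot in general be removed from the state cost on the whole orthant.

## Appendix A: Proof of Lemma 1

Write $\mu(v)=-(F+Gv)/h(v)$.

*Proof of A1.* A solution satisfies $F+G\omega=-rh(\omega)<0$, so $(F,G)\in\mathcal S$. Moreover $\mu(v)=r\,\tau_\omega(v)/h(v)\le r$, with equality only at $v=\omega$.

*Proof of A2.* Let $N\subset\mathcal U$ be a closed ball centered at $\omega$. By A1,

$$\mu(\omega)>\max\{0,\max_{\partial N}\mu\}.$$

The perturbed ratios $\mu_j$ converge to $\mu$ uniformly on $N$. For large $j$, the maximum $r_j$ of $\mu_j$ on $N$ is therefore positive and attained at an interior point $\omega_j$. The relations $\mu_j(\omega_j)=r_j$ and $\nabla\mu_j(\omega_j)=0$ are the perturbed equations (9). Their solution is unique by A1, and $N$ can be arbitrarily small. Hence $(r_j,\omega_j)\to(r,\omega)$.

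*Proof of A3, sufficiency.* The set $\mathcal S$ is a union of open half-spaces that all contain $(-1,0)$, so it is connected. The solvable pairs form a subset of $\mathcal S$ that is open by A2. It is nonempty, since it contains the coefficients of each $-\tau_\omega$. It remains to show that it is closed in $\mathcal S$.

Let pairs $(F_j,G_j)$ with solutions $(r_j,\omega_j)$ tend to $(F,G)\in\mathcal S$. Choose $v\in\mathcal U$ with $F+Gv<0$. For large $j$,

$$\tau_{\omega_j}(v)=-(F_j+G_jv)/r_j>0.$$

By (8), $\tau_{\omega_j}(\mathbf 1)$ is bounded below. By (7), a subsequence of $\omega_j$ converges to some $\omega\in\mathcal U$. Along it, $r_j=\mu_j(\omega_j)\to\mu(\omega)$. Since $r_j\ge\mu_j(v)$, this limit is at least $\mu(v)>0$. Passing to the limit in (9) gives a solution for $(F,G)$.

*Proof of A3, necessity.* Suppose that every pair in $\mathcal S$ is solvable. The solution for $(-1,0)$ is a critical point of $h$, hence its strict global minimizer. So $\min h>0$, and by convexity there is $\kappa>0$ with $h(v)\ge\kappa|v|$ for all sufficiently large $v\in\mathcal U$.

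Let $\omega_j$ be a sequence with $\tau_{\omega_j}(\mathbf 1)$ bounded below. We must find a subsequence that converges in $\mathcal U$. Since $\tau_{\omega_j}\le h$ on a ball around $\mathbf 1$, these affine functions have bounded coefficients. Pass to a subsequence along which they converge to an affine function $\tau$. After a further extraction, one of two cases occurs.

- If $\omega_j\to\bar\omega\in\overline{\mathcal U}$, then $\tau(\bar\omega)=\lim h(\omega_j)\ge\min h>0$.
- If $|\omega_j|\to\infty$ and $(\omega_j-\mathbf 1)/|\omega_j-\mathbf 1|\to e$, then the ray $\mathbf 1+te$, $t\ge0$, lies in $\overline{\mathcal U}$. From $\nabla h(\omega_j)(\omega_j-\mathbf 1)\ge h(\omega_j)-h(\mathbf 1)$ we get $\nabla\tau\,e\ge\kappa$. So $\tau>0$ far along the ray.

In both cases $\tau$ is positive somewhere on $\overline{\mathcal U}$, and hence somewhere on $\mathcal U$. The coefficient pair of $-\tau$ thus lies in $\mathcal S$ and is solvable. The solution for $-\tau_{\omega_j}$ is $(1,\omega_j)$, so A2 shows that $\omega_j$ converges in $\mathcal U$. $\square$

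## Appendix B: Proof of Lemma 2

The tangent of $\Psi$ at $s$ is $\tau_s(v)=\Psi'(s)(v-\Theta(s))$.

Suppose that $\Psi$ is admissible, and fix $v>0$. By (8), $\tau_s(v)<0$ for all large $s$ and all small $s$. For large $s$ this means $\Theta(s)>v$. For small $s$ it gives $0<s<\Theta(s)<v$. As $v$ is arbitrary, both limits follow.

Conversely, assume the two limits. As $s\to\infty$, we have $\Psi'(s)\ge\Psi'(2)>0$ and $\Theta(s)\to\infty$, so $\tau_s(1)\to-\infty$. As $s\to0$, we have $\Psi(s)\ge\Psi(1/2)>0$ and $s-\Theta(s)\to0^-$. Hence $\Psi'(s)=\Psi(s)/(s-\Theta(s))\to-\infty$, and again $\tau_s(1)\to-\infty$.

Finally, a penalty from [1, Lemma 1] is continuous with minimum $\Psi(1)=0$, and is $C^1$ and strictly convex on each side of $1$. Its contractor has the two limits and satisfies $\Theta'(1)>0$. If a one-sided limit of $\Psi'$ at $1$ were nonzero, then on that side

$$\frac{s-\Theta(s)}{s-1}=\frac{\Psi(s)}{(s-1)\Psi'(s)}\to1,$$

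which would give $\Theta'(1)=0$. So $\Psi$ is $C^1$ and strictly convex on all of $(0,\infty)$, and the criterion applies. $\square$
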